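\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{A sharp condition for the generalized Hopf formula\\ in density space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Hamiltonians for which the Hopf formula of Chow, Li, Osher and Yin solves the Hamilton-Jacobi equation in density space (HJD) over the torus. The Hamiltonian $H(x,p)$ is locally Lipschitz with standard growth, and the noise intensity is $\nu\ge0$. The costs are convex, have Lipschitz first variations, and have total curvature at most $\gamma\in(0,\infty]$ relative to the entropy. The formula holds for all such costs if and only if $H+\frac{\nu}{\gamma}|p|^2$ is convex in $p$ or $H$ is concave in $p$. When $\nu=0$ or $H$ is nonsmooth, the formula is taken in a relaxed form that leaves the density curve free. On grids, we treat separable nonconvex Hamiltonians under a stability condition and a discrete version of the first alternative. There we obtain a maximization over the terminal adjoint state alone, with a computable error bound.
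\end{abstract}

\section{Introduction}
Control problems and differential games whose state is a probability density are basic models for large populations. Examples include potential mean field games (MFGs) \cite{LL} and zero-sum games of mean field type \cite{CP}. Their values are governed by the Hamilton-Jacobi equation in density space (HJD). Let $X=\mathbb T^d$, let $\cP(X)$ be the set of probability measures on $X$, and write $\la\phi,\rho\ra=\int_X\phi\,d\rho$. The equation reads
\begin{equation}\label{HJD}
\begin{cases}
\partial_sU(s,\rho)+\mathcal H(\rho,\delta_\rho U)=0,\\
U(0,\rho)=G(\rho),
\end{cases}
\qquad
\mathcal H(\rho,\Phi):=\la H(\cdot,\nabla\Phi)-\nu\Delta\Phi,\rho\ra+F(\rho).
\end{equation}
Here $\delta_\rho$ is the first variation, $\nu\ge0$ is the intensity of the players' noise, $G$ is convex and $F$ is concave.

Chow, Li, Osher and Yin \cite{CLOY} proposed, for $\nu=0$, to evaluate $U$ at a single density by the Hopf formula
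\begin{equation}\label{hopf}
\begin{split}
U(t,\rho)=\sup_{\Phi_t}\Big\{&\la\Phi_t,\rho\ra-\int_0^t\big(F(\rho_s)-\la\delta_\rho F(\rho_s),\rho_s\ra\big)ds-G^*(\Phi_0):\\
&\partial_s\rho_s=\delta_\Phi\mathcal H(\rho_s,\Phi_s),\quad\partial_s\Phi_s=-\delta_\rho\mathcal H(\rho_s,\Phi_s),\quad\rho_t=\rho\Big\},
\end{split}
\end{equation}
where $G^*(\phi)=\sup_{\mu\in\cP(X)}\{\la\phi,\mu\ra-G(\mu)\}$. They derive \eqref{hopf} formally. Their main result \cite[Theorem 3.1]{CLOY} is its analogue on a fixed grid, for convex $H$ of class $C^2$. Their experiments suggest that the formula extends to nonconvex and nonsmooth Hamiltonians. They ask for the precise conditions of its validity, and they leave games with noise aside.

In this paper, we give a necessary and sufficient condition on $H$, with or without noise. Let $\gamma\in(0,\infty]$ bound the curvature of the costs relative to the entropy, where $\gamma=\infty$ means no bound. Under the Lipschitz assumptions of Section \ref{sec2}, the formula holds for all such costs if and only if
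\begin{equation}\label{cond}
\text{(a) } H(x,\cdot)+\tfrac{\nu}{\gamma}|\cdot|^2\text{ is convex for all }x,
\quad\text{or}\quad
\text{(b) } H(x,\cdot)\text{ is concave for all }x.
\end{equation}
This is Theorem \ref{main}. For $\nu>0$ and $H\in C^2$, it concerns \eqref{hopf} as written. In general, it concerns a relaxed form in which the equation for $\rho_s$ is dropped. For the Hamiltonian $\frac12(p_1^2-p_2^2)$ tested in \cite{CLOY}, the condition is exactly $\gamma\le2\nu$. So without noise the formula fails for some costs, and enough noise restores it.

We also extend the discrete theorem. For the scheme of \cite{CLOY} with added diffusion, and under a stability condition, Theorem \ref{disc} replaces convexity of $H$ by a discrete form of (a). The terminal adjoint state remains the only unknown, and the error of every trial state is bounded by a residual that one can compute.

In the literature, the Hopf formula for $H=H(p)$ in $\R^d$ needs no convexity of $H$ \cite{Hopf,BE}. State-dependent versions were conjectured in \cite{CDOY}, and one of Lax type was proved for convex or concave Hamiltonians in \cite{YD}. In density space, duality for convex $H$ is classical \cite{LL,CGPT}, and we claim no novelty for that case. Issa \cite{Issa} proves a formula of the same kind for a related equation from spin glasses with convex nonlinearity, and conjectures a nonconvex extension. Our results do not address that conjecture. For nonconvex $H$ and $\nu>0$, Daudin, Jackson and Seeger \cite{DJS} show that \eqref{HJD} is well posed and is the limit of particle equations. Another line of work \cite{Tran,BF} obtains uniqueness for nonconvex MFG systems under smallness assumptions. In contrast with those assumptions, (a) bounds $D_p^2H$ only from below and, when $F=0$, places no restriction on the time horizon.

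Several ingredients of our proofs are known. Sufficiency of (a) uses the logarithmic transformation \cite{Fl}, which also underlies risk-sensitive and robust mean field models \cite{TZB,DL}. Our curvature bound is the relative smoothness condition of \cite{BBT}. For necessity, we restart the Hopf formula at an intermediate time. This device appears for time-dependent Hamiltonians in \cite{HN} and is related to splitting in games with incomplete information \cite{CR}. A convex-or-concave alternative also arises when variational and viscosity solutions are compared in finite dimensions \cite{Roos}.

Section \ref{sec2} states the main theorem and proves sufficiency. Section \ref{sec3} treats the discrete problem, and Section \ref{sec4} gives an algorithm for $F=0$. Section \ref{sec5} constructs the examples that prove necessity.

\section{Hopf formula in nonconvex mean field games}\label{sec2}
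In this section, we fix the assumptions and the notion of solution. We then state the criterion and prove its positive half.

\subsection{Potential mean field games with noise}
We equip $\cP(X)$ with the Wasserstein distance $W_1$ and write $\KL(\mu|\rho)$ for the relative entropy. A \emph{curve} is a continuous map from $[0,t]$ to $\cP(X)$. We assume:
\begin{enumerate}
\item[(A1)] For some constant $C_H$,
\[
|H(x,p)-H(y,p)|\le C_H(1+|p|)|x-y|,\quad |H(x,p)-H(x,q)|\le C_H(1+|p|+|q|)|p-q|.
\]
\item[(A2)] There are continuous $f,g\colon X\times\cP(X)\to\R$, Lipschitz in $x$ with a uniform constant $\Lambda$, such that for all $\mu,\rho$
\begin{align*}
B_G(\mu|\rho)&:=G(\mu)-G(\rho)-\la g(\rho),\mu-\rho\ra\ge0,\\
B_F(\mu|\rho)&:=F(\rho)-F(\mu)+\la f(\rho),\mu-\rho\ra\ge0.
\end{align*}
\item[(A3)] $B_G\le\beta\KL$ and $B_F\le\alpha\KL$, where $\alpha,\beta\ge0$ and $\beta+\alpha t\le\gamma$. For $\gamma=\infty$ this assumption is void.
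\end{enumerate}
By (A2), $G$ and $-F$ are convex and $\Lambda$-Lipschitz, with $g=\delta_\rho G$ and $f=\delta_\rho F$. As an example, let $G(\rho)=\frac12\iint k\,d\rho\,d\rho$ with a positive semidefinite Lipschitz kernel $k$. Pinsker's inequality then allows $\beta=\|k\|_\infty$.

Given a Lipschitz function $\phi$ and a curve $\mu$, let $\Phi$ be the viscosity solution of
\begin{equation}\label{HJ}
\partial_s\Phi-\nu\Delta\Phi+H(x,\nabla\Phi)+f(x,\mu_s)=0,\qquad\Phi_0=\phi.
\end{equation}
When $F=0$, we take $f=0$ and write $\Phi_s=S_s\phi$. The constraints in \eqref{hopf} consist of \eqref{HJ} and
\begin{equation}\label{FP}
\partial_s\mu+\nu\Delta\mu+\nabla\cdot\big(\mu\,D_pH(x,\nabla\Phi)\big)=0,\qquad\mu_t=\rho.
\end{equation}
A solution of \eqref{HJ}--\eqref{FP} with $\phi=g(\mu_0)$ is called an \emph{equilibrium}.

To specify $U$, put $m_\bx=\frac1N\sum_i\delta_{x_i}$ for $\bx\in X^N$. Let $u^N$ be the viscosity solution of
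\begin{equation}\label{part}
\partial_su^N-\nu\Delta_\bx u^N+\frac1N\sum_{i=1}^NH(x_i,ND_iu^N)+F(m_\bx)=0,\qquad u^N(0,\bx)=G(m_\bx).
\end{equation}
The following estimates are standard. We include the proof because we need uniformity in $N$.

\begin{proposition}\label{est}
Assume (A1)--(A2). There are $R$ and $C$, depending only on $t,d,\Lambda,C_H$, such that the following holds on $[0,t]$. The function $u^N$ is $R/N$-Lipschitz in each $x_i$. Let $\hat u^N$ correspond to $(\hat H,\hat\nu)$, where $\hat H$ satisfies (A1) and either $\hat\nu=\nu$ or $\nu=0$. Then
\[
|u^N-\hat u^N|\le C\Big(\sqrt{\hat\nu-\nu}+\sup_{x,\,|p|\le R}|H-\hat H|\Big).
\]
The same bounds, with $N=1$, hold for \eqref{HJ} when $\phi$ is $\Lambda$-Lipschitz, uniformly in $\mu$.
\end{proposition}

\begin{proof}
Take first $\nu>0$ and mollified data. For a unit vector $e$, the function $Ne\cdot D_iu^N$ solves a linear drift-diffusion equation. Its initial value is at most $\Lambda$, and its source is at most $C_H(1+N|D_iu^N|)+\Lambda$. The maximum principle and Gronwall's lemma give the Lipschitz bound, which passes to the general case by stability. The dependence on $H$ then follows by comparison.

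Now let $\nu=0<\hat\nu$ and $\hat H=H$. Set
\[
u^\delta(s,\bx)=\max_{\mathbf y}\Big\{u^N(s,\mathbf y)-\frac1{2\delta N}\sum_i|x_i-y_i|^2\Big\}.
\]
A maximizer satisfies $|x_i-y_i|\le R\delta$ for each $i$. Hence $0\le u^\delta-u^N\le C\delta$, and $u^\delta$ is a subsolution of the first-order equation up to an error $C\delta$. Moreover $D^2u^\delta\ge-I/(\delta N)$, so $\Delta_\bx u^\delta\ge-d/\delta$. Comparison gives $u^N-\hat u^N\le C(\delta+\hat\nu/\delta)$. Take $\delta=\sqrt{\hat\nu}$, and use the inf-convolution for the other sign. The proof for \eqref{HJ} is the same.
\end{proof}

For $\nu>0$, we use \cite[Theorems 2.6--2.8]{DJS}, after reversing and rescaling time. They state that, when $H$ satisfies (A1) and $F,G$ are $W_1$-Lipschitz, \eqref{HJD} has a unique viscosity solution $U$. This solution is continuous and satisfies
\begin{equation}\label{lim}
\sup_{s\le t,\ \bx\in X^N}|u^N(s,\bx)-U(s,m_\bx)|\to0\qquad(N\to\infty).
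\end{equation}
By Proposition \ref{est}, these solutions converge uniformly as $\nu\downarrow0$, and their limit satisfies \eqref{lim} with $\nu=0$. We take this limit as the solution $U$ when $\nu=0$.

\subsection{Validity of the Hopf formula in density space}
With $\Phi$ given by \eqref{HJ}, define
\[
J(\phi,\mu):=\la\Phi_t,\rho\ra-\int_0^t\big(F(\mu_s)-\la f(\mu_s),\mu_s\ra\big)ds-G^*(\phi),\qquad V(t,\rho):=\sup_{\phi,\mu}J(\phi,\mu).
\]
The supremum is over all Lipschitz $\phi$ and all curves $\mu$. Thus $V$ is the right side of \eqref{hopf} without the constraint \eqref{FP}, and it is defined for nonsmooth $H$. For $F=0$, it equals $\sup_\phi\{\la S_t\phi,\rho\ra-G^*(\phi)\}$.

\begin{Theorem}\label{main}
Let $H$ satisfy (A1), and let $\nu\ge0$ and $\gamma\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Suppose that \eqref{cond} holds. Then $U(t,\rho)=V(t,\rho)$ for all $t>0$, all $\rho\in\cP(X)$ and all $F,G$ satisfying (A2)--(A3). If also $\nu>0$ and $H\in C^2$, the supremum is attained at an equilibrium, and in case (a) at every equilibrium.
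\item[(ii)] Suppose that \eqref{cond} fails. Then there are $c>0$ and a measure $\rho$ with two atoms such that, for every sufficiently small $t>0$, some $G$ satisfies (A2)--(A3) with $F=0$ and
\[
U(t,\rho)\ge V(t,\rho)+ct.
\]
\end{enumerate}
\end{Theorem}

\begin{remark}
Imposing \eqref{FP} can only lower the supremum. Part (ii) therefore disproves \eqref{hopf} whenever its Hamilton-Jacobi constraint is read in the classical or forward viscosity sense. Part (i) proves \eqref{hopf} for $\nu>0$ and $H\in C^2$, the supremum being over all solutions of the constraints with Lipschitz $\Phi_0$.
\end{remark}

Part (ii) is proved in Section \ref{sec5}. Part (i) follows from three lemmas, for which we need some notation.

We call the case $\nu>0$, $H\in C^2$ the \emph{regular case}. In it, $u^N$ and $\Phi$ solve heat equations with bounded right sides. Away from $s=0$, they belong to $W^{1,2}_q$ for all $q<\infty$ and have H\"older continuous gradients. So It\^o's formula applies to them along nondegenerate diffusions with bounded drift \cite[Section 2.10]{Kr}.

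Put $r^\mu_s(m)=\la f(\mu_s),m\ra-F(m)$. In the regular case, the function $w(s,\bx)=u^N(s,\bx)-\la\Phi_s,m_\bx\ra$ solves
\begin{equation}\label{w}
\partial_sw-\nu\Delta_\bx w+\frac1N\sum_i\Big[H\big(x_i,\nabla\Phi_s(x_i)+ND_iw\big)-H\big(x_i,\nabla\Phi_s(x_i)\big)\Big]=r_s^\mu(m_\bx).
\end{equation}

\begin{Lemma}\label{low}
Under (A1)--(A2), $V\le U$. If $F=0$, then for Lipschitz $\phi^\pm$ and $0<\sigma<t$,
\begin{equation}\label{two}
U(t,\rho)\ge\Big\la S_{t-\sigma}\Big(\frac{S_\sigma\phi^++S_\sigma\phi^-}{2}\Big),\rho\Big\ra-\frac{G^*(\phi^+)+G^*(\phi^-)}2.
\end{equation}
\end{Lemma}

\begin{proof}
By Proposition \ref{est}, it suffices to treat the regular case. The sum in \eqref{w} is a bounded drift applied to $Dw$. Also $w(0,\cdot)\ge-G^*(\phi)$, and $r^\mu_s(m)\ge r^\mu_s(\mu_s)$ by (A2). The maximum principle gives
\[
w(t,\cdot)\ge-G^*(\phi)+\int_0^tr^\mu_s(\mu_s)\,ds,
\]
and \eqref{lim} yields $J\le U$.

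For $F=0$, use this bound at time $\sigma$ for $\phi^+$ and $\phi^-$, and average. With $\bar\phi=\frac12(S_\sigma\phi^++S_\sigma\phi^-)$, we get
\[
u^N(\sigma,\bx)-\la\bar\phi,m_\bx\ra\ge-\tfrac12\big(G^*(\phi^+)+G^*(\phi^-)\big).
\]
The same argument on $[\sigma,t]$, started from $\bar\phi$, gives \eqref{two}.
\end{proof}

For the upper bounds, let $\Phi^\mu$ solve \eqref{HJ} with $\phi=g(\mu_0)$, and put $j(\mu)=J(g(\mu_0),\mu)$. For a curve $m$, set
\[
\cR^\mu(m)=G(m_0)-\la g(\mu_0),m_0\ra+\int_0^tr^\mu_s(m_s)\,ds.
\]
Since $G^*(g(\mu_0))=\la g(\mu_0),\mu_0\ra-G(\mu_0)$, we have
\begin{equation}\label{R}
j(\mu)=\la\Phi^\mu_t,\rho\ra+\cR^\mu(\mu),\qquad\cR^\mu(m)-\cR^\mu(\mu)=B_G(m_0|\mu_0)+\int_0^tB_F(m_s|\mu_s)\,ds.
\end{equation}

In the regular case, let $b=D_pH(x,\nabla\Phi^\mu)$. Let $\mathbb P^\mu$ be the law on $C([0,t];X)$ of the diffusion
\begin{equation}\label{sde}
Y_s=Y_t-\int_s^tb(r,Y_r)\,dr+\sqrt{2\nu}\,B_{t-s},\qquad Y_t\sim\rho,
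\end{equation}
which runs from time $t$ down to time $0$, with $B$ a Brownian motion. Denote its curve of marginals by $\Gamma\mu$. The equilibria are the fixed points of $\Gamma$.

The drift $b$ is bounded uniformly in $\mu$. So $\Gamma$ maps all curves into a convex compact set
\[
\mathcal K=\{m:W_1(m_s,m_r)\le C|s-r|^{1/2}\text{ for all }s,r\}.
\]
If $\mu^n\to\mu$ uniformly, then $\Phi^{\mu^n}\to\Phi^\mu$ uniformly, and the gradients converge locally uniformly for $s>0$. Hence $j$ is continuous, and so is $\Gamma$ by Girsanov's theorem. Schauder's theorem now gives an equilibrium, as in \cite{Tran}.

\begin{Lemma}\label{semi}
In the regular case, assume (A1)--(A3) and (a). Then $U(t,\rho)\le j(\mu)$ for every equilibrium $\mu$.
\end{Lemma}

\begin{proof}
Take $\Phi=\Phi^\mu$. By (a), $H(x,p+q)-H(x,p)\ge D_pH(x,p)\cdot q-\frac\nu\gamma|q|^2$. Thus \eqref{w} gives
\[
\partial_sw-\nu\Delta_\bx w+\sum_ib(s,x_i)\cdot D_iw-\frac{\nu N}\gamma|Dw|^2\le r^\mu_s(m_\bx).
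\]
Let $\gamma<\infty$. Then $z=e^{Nw/\gamma}$ satisfies the linear inequality
\[
\partial_sz-\nu\Delta_\bx z+\sum_ib(s,x_i)\cdot D_iz\le\frac N\gamma r^\mu_s(m_\bx)\,z.
\]
Let $m^N$ be the empirical curve of $N$ independent paths with law $\mathbb P^\mu$. Apply the Feynman-Kac formula, integrate in $\bx$, and use Jensen's inequality:
\[
\int w(t,\bx)\,\rho^{\otimes N}(d\bx)\le\frac\gamma N\log\mathbb E\exp\Big(\frac N\gamma\cR^\mu(m^N)\Big).
\]
By \eqref{lim}, the left side tends to $U(t,\rho)-\la\Phi_t^\mu,\rho\ra$.

For a law $\mathbb Q$ on paths, let $\mathbb Q_\cdot$ be its curve of marginals. The map $\mathbb Q\mapsto\cR^\mu(\mathbb Q_\cdot)$ is bounded and weakly continuous. By Sanov's theorem and Varadhan's lemma \cite[Theorems 6.2.10 and 4.3.1]{DZ}, the right side therefore tends to
\[
\sup_{\mathbb Q}\big\{\cR^\mu(\mathbb Q_\cdot)-\gamma\KL(\mathbb Q|\mathbb P^\mu)\big\}.
\]
Since $\mu$ is an equilibrium, $\mu_s$ is a marginal of $\mathbb P^\mu$, so $\KL(\mathbb Q_s|\mu_s)\le\KL(\mathbb Q|\mathbb P^\mu)$. By \eqref{R} and (A3),
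\[
\cR^\mu(\mathbb Q_\cdot)\le\cR^\mu(\mu)+(\beta+\alpha t)\KL(\mathbb Q|\mathbb P^\mu).
\]
The supremum is thus at most $\cR^\mu(\mu)$, which proves the claim.

If $\gamma=\infty$, the inequality for $w$ is already linear. It gives $\int w(t,\cdot)\,d\rho^{\otimes N}\le\mathbb E\,\cR^\mu(m^N)$, and the right side tends to $\cR^\mu(\mu)$ by the law of large numbers.
\end{proof}

\begin{Lemma}\label{conc}
In the regular case, assume (A1)--(A2) and (b). Then $U(t,\rho)\le j(\mu)$ for some equilibrium $\mu$.
\end{Lemma}

\begin{proof}
We first show that $U(t,\rho)\le\sup j$. Put $b_i=D_pH(x_i,ND_iu^N)$. By concavity and \eqref{w}, for every curve $\mu$ the function $w$ built from $\Phi^\mu$ satisfies
\[
\partial_sw-\nu\Delta_\bx w+\sum_ib_i\cdot D_iw\le r^\mu_s(m_\bx).
\]
The drift $(b_i)$ does not depend on $\mu$. Run the analogue of \eqref{sde} in $X^N$ with this drift, starting from $\bx$, and let $m^N$ be its empirical curve. By It\^o's formula,
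\[
w(t,\bx)\le\cR^\mu(m^N)+|M^\mu|\quad\text{almost surely},
\]
where $M^\mu$ is a stochastic integral. Since $|D_iw|\le2R/N$, we have $\mathbb E|M^\mu|^2\le C/N$. As $\cR^\mu$ is Lipschitz uniformly in $\mu$, it follows that
\begin{equation}\label{pathwise}
u^N(t,\bx)\le j(\mu)+RW_1(m_\bx,\rho)+C\sup_sW_1(m^N_s,\mu_s)+|M^\mu|.
\end{equation}

The $b_i$ are bounded uniformly in $N$, so the $\frac13$-H\"older seminorm of $m^N$ has bounded expectation. By the Arzel\`a-Ascoli theorem, for each $\eps>0$ there is a finite set $\mathcal A$ of curves, independent of $N$, with
\[
\mathbb E\min_{\mu\in\mathcal A}\sup_sW_1(m_s^N,\mu_s)\le\eps.
\]
In \eqref{pathwise}, choose the minimizing $\mu\in\mathcal A$ for each outcome, and take expectations:
\[
u^N(t,\bx)\le\sup j+RW_1(m_\bx,\rho)+C\eps+C|\mathcal A|N^{-1/2}.
\]
Let $N\to\infty$ with $m_\bx\to\rho$, and then let $\eps\to0$.

It remains to maximize $j$. Let $m=\Gamma\mu$ and $v=\Phi^m-\Phi^\mu$. With $b$ as in \eqref{sde}, concavity gives
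\[
\partial_sv-\nu\Delta v+b\cdot\nabla v\ge f(\mu_s)-f(m_s).
\]
Hence $\la v_t,\rho\ra\ge\la g(m_0)-g(\mu_0),m_0\ra+\int_0^t\la f(\mu_s)-f(m_s),m_s\ra ds$. The right side equals $\cR^\mu(m)-\cR^m(m)$, so by \eqref{R}
\[
j(m)-j(\mu)\ge\cR^\mu(m)-\cR^\mu(\mu)\ge0.
\]
Thus $\sup j$ is attained at some $\mu\in\mathcal K$.

For this $\mu$, the curve $m=\Gamma\mu$ is also a maximizer, and $B_G(m_0|\mu_0)=B_F(m_s|\mu_s)=0$ for all $s$. So $m_0$ minimizes $G-\la g(\mu_0),\cdot\ra$, and is therefore concentrated on the minimum set of $g(m_0)-g(\mu_0)$. Since $m_0$ has full support, this function is constant. Likewise, $f(m_s)-f(\mu_s)$ is constant in $x$ for $s<t$. Consequently $\nabla\Phi^m=\nabla\Phi^\mu$ and $\Gamma m=m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The three lemmas settle the regular case. In general, mollify $H$ in $(x,p)$. This preserves (a) and (b), and it preserves (A1) with a uniform constant. If $\nu=0$, then $H$ is convex or concave in $p$, and we also replace $(\nu,\gamma)$ by $(\hat\nu,\infty)$ with $\hat\nu>0$ small. Each approximating problem satisfies $U=\sup j$. By Proposition \ref{est}, both sides converge to their counterparts for $(H,\nu)$. Hence $U=\sup j\le V\le U$.
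\end{proof}

\section{Discretization and the discrete Hopf formula}\label{sec3}
In this section, we return to the grid of \cite{CLOY} and remove the convexity of the Hamiltonian.

Let $\cV$ be the periodic grid of spacing $\Delta x\le1/3$, let $t=K\Delta t$, and let $H(p)=\sum_{v=1}^dH_v(p_v)$. On the edge $e=i+e_v/2$, put
\[
p_e=\frac{\Phi_{i+e_v}-\Phi_i}{\Delta x},\qquad\theta_e=\frac{\rho_i+\rho_{i+e_v}}2.
\]
With $\Delta_h$ the standard discrete Laplacian, define
\[
(\sT\Phi)_i=\Phi_i+\nu\Delta t\,(\Delta_h\Phi)_i-\frac{\Delta t}2\sum_{v=1}^d\big[H_v(p_{i+e_v/2})+H_v(p_{i-e_v/2})\big].
\]
We assume:
\begin{enumerate}
\item[(B1)] $H_v\in C^1(\R)$, $|H_v'|\le L$ and $H_v+\frac\kappa2p^2$ is convex, for some $L>0$ and $\kappa\ge0$.
\item[(B2)] The numbers $\lambda_\pm=\Delta t\,(\nu\pm\frac32L\Delta x)/\Delta x^2$ satisfy $\lambda_->0$ and $4d\lambda_+<1$.
\item[(B3)] $F$ and $G$ satisfy (A2)--(A3) on $\cP(\cV)$, and
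\[
\kappa\gamma\le2\nu_h,\qquad\text{where}\quad\frac1{\nu_h}:=\frac1{\nu-\frac32L\Delta x}+\frac{4d\,\Delta t}{\Delta x^2}.
\]
\end{enumerate}
We use the convention $0\cdot\infty=0$, so that $\kappa=0$ allows $\alpha=\beta=\gamma=\infty$. Assumption (B2) permits a Lax-Friedrichs diffusion, with $\nu$ and $\Delta t$ of order $\Delta x$.

Let $\mathcal L_{v,a}$ be the Legendre transform of the convex function $H_v+\frac\kappa2(\cdot-a)^2$. The discrete value is defined by $\tilde U^0=G$ and the dynamic programming relation
\begin{equation}\label{game}
\tilde U^n(\rho)=\sup_{(a_e)}\inf_{(m_e)}\Big\{\Delta t\sum_e\theta_e\,\mathcal L_{v,a_e}\Big(\frac{m_e}{\theta_e}\Big)+\tilde U^{n-1}\big(\rho+\Delta t\,(\operatorname{div}m+\nu\Delta_h\rho)\big)\Big\}-\Delta t\,F(\rho).
\end{equation}
Here $v$ is the direction of $e$, $(\operatorname{div}m)_i=\sum_v(m_{i+e_v/2}-m_{i-e_v/2})/\Delta x$, and $\tilde U^{n-1}=\infty$ outside $\cP(\cV)$. An edge with $\theta_e=0$ carries no flux and no cost. For $\kappa=0$ the player $a$ disappears, and \eqref{game} is the control problem of \cite{CLOY} with diffusion added.

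For fixed $a$, Fenchel duality turns the minimum over fluxes with a given next state $\mu$ into a supremum over $\Phi$. If $\tilde U^{n-1}$ is convex and lower semicontinuous, Sion's minimax theorem \cite{Sion} exchanges $\inf_\mu$ and $\sup_\Phi$. The optimal choice of $a$ is then $a_e=p_e$, and we obtain
\begin{equation}\label{rec}
\tilde U^n(\rho)=\sup_{\Phi\in\R^{\cV}}\ \inf_{\mu\in\cP(\cV)}\big\{\la\sT\Phi,\rho\ra-\la\Phi,\mu\ra+\tilde U^{n-1}(\mu)\big\}-\Delta t\,F(\rho).
\end{equation}
The right side is again convex and lower semicontinuous, so \eqref{rec} holds for all $n$.

\begin{Theorem}\label{disc}
Assume (B1)--(B3), and let $\rho\in\cP(\cV)$. Each $\Phi\in\R^\cV$ determines a unique solution of
\begin{equation}\label{char}
\sT\Phi^{n-1}=\Phi^n+\Delta t\,f(\rho^n),\qquad\rho^{n-1}=D\sT(\Phi^{n-1})^\top\rho^n,\qquad(\rho^K,\Phi^K)=(\rho,\Phi),
\end{equation}
and all $\rho^n$ lie in $\cP(\cV)$. Put
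\[
\tilde J(\Phi)=\la\Phi,\rho\ra-\Delta t\sum_{n=1}^K\big(F(\rho^n)-\la f(\rho^n),\rho^n\ra\big)-G^*(\Phi^0).
\]
Then $\tilde U^K(\rho)=\max_\Phi\tilde J(\Phi)$. Moreover, with $\osc=\max-\min$, every $\Phi$ satisfies
\begin{equation}\label{cert}
0\le\tilde U^K(\rho)-\tilde J(\Phi)\le\osc\big(\Phi^0-g(\rho^0)\big).
\end{equation}
\end{Theorem}

\begin{remark}
In \cite{CLOY}, the relation $\Phi^0\in\partial G(\rho^0)$ is proposed as a test of global optimality. Estimate \eqref{cert} justifies this test and makes it quantitative. If $\kappa=0$, its proof needs neither (B2) nor the bound on $H_v'$, provided that the given solution of \eqref{char} stays in $\cP(\cV)$. It then also covers the scheme without diffusion.
\end{remark}

The proof rests on two lemmas. The first is a discrete substitute for the logarithmic transformation.

\begin{Lemma}\label{step}
Assume (B1), (B2) and $\kappa\gamma\le2\nu_h$. Then $\sT$ is a bijection, and $P=D\sT(\Phi)$ is a stochastic matrix for each $\Phi$. For every $w\in\R^\cV$, there is a stochastic matrix $Q$ such that
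\begin{equation}\label{ent}
\sT(\Phi+w)_i\le(\sT\Phi)_i+(Qw)_i-\gamma\KL(Q_i|P_i)\qquad(i\in\cV),
\end{equation}
where $Q_i$ and $P_i$ denote rows.
\end{Lemma}

\begin{proof}
The rows of $P$ sum to one. Its nonzero off-diagonal entries are
\[
P_{i,i\pm e_v}=\frac{\Delta t}{\Delta x^2}\Big(\nu\mp\frac{\Delta x}2H_v'(p_{i\pm e_v/2})\Big)\in[\lambda_-,\lambda_+].
\]
So $P$ is stochastic. Also $I-\sT$ has Lipschitz constant at most $4d\lambda_+<1$ in the maximum norm, so $\sT$ is bijective.

If $\kappa=0$, each component of $\sT$ is concave, and we take $Q=P$. If $\kappa>0$, then (B1) gives
\[
-\big[H_v(p\pm r)-H_v(p)\mp H_v'(p)r\big]\le\int_0^{|r|}\min(\kappa s,2L)\,ds=\max_{|b|\le2L}\Big\{br-\frac{b^2}{2\kappa}\Big\}.
\]
Fix $i$. For each of its $2d$ neighbors $l$, let $b_l$ be the maximizer for $r=(w_l-w_i)/\Delta x$. Set $Q_{il}=P_{il}+\frac{\Delta t}{2\Delta x}b_l$, set the other off-diagonal entries to zero, and choose $Q_{ii}$ so that the row sums to one. Then
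\[
\sT(\Phi+w)_i\le(\sT\Phi)_i+(Qw)_i-\frac{\Delta t}{4\kappa}\sum_lb_l^2.
\]
The entries $Q_{il}$ also lie in $[\lambda_-,\lambda_+]$, so $P_{ii},Q_{ii}\ge\frac12$. Taylor's formula gives $\KL(q|p)\le\frac12\sum_l(q_l-p_l)^2/\min(p_l,q_l)$. Using $(\sum_lb_l)^2\le2d\sum_lb_l^2$ for the diagonal term, we find
\[
\KL(Q_i|P_i)\le\frac{\Delta t^2}{8\Delta x^2}\Big(\frac1{\lambda_-}+4d\Big)\sum_lb_l^2=\frac{\Delta t}{8\nu_h}\sum_lb_l^2.
\]
Since $\kappa\gamma\le2\nu_h$, this proves \eqref{ent}.
\end{proof}

\begin{Lemma}\label{sand}
Assume (B1)--(B3). Along a solution of \eqref{char}, put $\delta=\osc(\Phi^0-g(\rho^0))$, $\beta_n=\beta+\alpha n\Delta t$, and
\[
c_n=G^*(\Phi^0)+\Delta t\sum_{k=1}^n\big(F(\rho^k)-\la f(\rho^k),\rho^k\ra\big).
\]
Then for $0\le n\le K$ and $\mu\in\cP(\cV)$,
\[
0\le\tilde U^n(\mu)-\la\Phi^n,\mu\ra+c_n\le\delta+\beta_n\KL(\mu|\rho^n).
\]
\end{Lemma}

\begin{proof}
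For $n=0$, the lower bound is the definition of $G^*$. The upper bound follows from (A3) and
\[
G^*(\Phi^0)\le\max\big(\Phi^0-g(\rho^0)\big)+\la g(\rho^0),\rho^0\ra-G(\rho^0).
\]
Assume both bounds for $n-1$. By \eqref{char},
\begin{equation}\label{id}
\la\sT\Phi^{n-1},\mu\ra-c_{n-1}-\Delta t\,F(\mu)=\la\Phi^n,\mu\ra-c_n+\Delta t\,B_F(\mu|\rho^n).
\end{equation}
Choosing $\Phi=\Phi^{n-1}$ in \eqref{rec} gives the lower bound.

For the upper bound, write an arbitrary competitor as $\Phi=\Phi^{n-1}+w$. Take $P,Q$ from Lemma \ref{step} at $\Phi^{n-1}$, and test the infimum in \eqref{rec} with $\mu'=Q^\top\mu$. The terms containing $w$ cancel, which leaves
\begin{multline*}
\la\sT\Phi,\mu\ra-\la\Phi,\mu'\ra+\tilde U^{n-1}(\mu')\\
\le\la\sT\Phi^{n-1},\mu\ra-c_{n-1}+\delta+\beta_{n-1}\KL(\mu'|\rho^{n-1})-\gamma\sum_i\mu_i\KL(Q_i|P_i).
\end{multline*}
Since $\rho^{n-1}=P^\top\rho^n$, the chain rule for relative entropy gives
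\[
\KL(\mu'|\rho^{n-1})\le\KL(\mu|\rho^n)+\sum_i\mu_i\KL(Q_i|P_i).
\]
We conclude by $\beta_{n-1}\le\gamma$, identity \eqref{id}, and $B_F\le\alpha\KL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
Lemma \ref{step} shows that \eqref{char} has a unique solution and that it stays in $\cP(\cV)$. Lemma \ref{sand}, with $n=K$ and $\mu=\rho$, is \eqref{cert}.

Given $(\mu^n)\in\cP(\cV)^{K+1}$, set $\Phi^0=g(\mu^0)$ and $\Phi^n=\sT\Phi^{n-1}-\Delta t\,f(\mu^n)$. Then compute $(\rho^n)$ from $\rho^K=\rho$ and the second equation of \eqref{char}. The map $(\mu^n)\mapsto(\rho^n)$ is continuous, so it has a fixed point by Brouwer's theorem. At that point the right side of \eqref{cert} vanishes.
\end{proof}

\section{Algorithm}\label{sec4}
In this section, we take $F=0$, as in the experiments of \cite{CLOY}. Since $\sT$ is bijective, we may use $\phi=\Phi^0$ as the unknown and maximize
\[
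\mathcal J(\phi)=A(\phi)-G^*(\phi),\qquad A(\phi)=\la\sT^K\phi,\rho\ra.
\]
The following iteration is a conditional gradient method. For convex potential MFGs, such methods and their mesh independence are studied in \cite{LP,LiuP}.

\begin{algorithm}
Choose $\lambda\in(0,1]$ and set $\phi_0=g(\rho)$. For $k=0,1,\dots$:
\begin{itemize}
\item[1:] Compute $\Phi^n=\sT^n\phi_k$ for $0\le n\le K$.
\item[2:] Compute $\rho^{K-1},\dots,\rho^0$ from \eqref{char}.
\item[3:] Set $\phi_{k+1}=(1-\lambda)\phi_k+\lambda g(\rho^0)$.
\end{itemize}
\end{algorithm}

\begin{proposition}
Assume (B1)--(B3) with $F=0$ and $0<\beta<\gamma<\infty$. Suppose that each $H_v-\frac{\kappa'}2p^2$ is concave, where $\kappa'>0$. Let $\gamma'>0$ satisfy $\kappa'\gamma'\le2\nu_h$, and let $\Omega\ge\max_\mu\osc g(\mu)$. There are $\lambda\in(0,1]$ and $q<1$, depending only on $\beta,\gamma,\gamma',\Omega$, such that
\[
0\le\tilde U^K(\rho)-\mathcal J(\phi_k)\le2\Omega\,q^k.
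\]
\end{proposition}

\begin{proof}
Fix $\phi=\phi_k$ and the corresponding $\rho^0$. For $\eta>0$, put
\[
\cE_\eta(z)=\max_\mu\big\{\la z,\mu-\rho^0\ra-\eta\KL(\mu|\rho^0)\big\}=\eta\log\la e^{z/\eta},\rho^0\ra-\la z,\rho^0\ra.
\]
Inequality \eqref{ent} implies $\sT(\Phi+z)-\sT\Phi\le\gamma\log(Pe^{z/\gamma})$. Iterate this bound and use Jensen's inequality. Then do the same for $\Phi\mapsto-\sT(-\Phi)$, which is the scheme for the Hamiltonians $-H_v(-p)$. We obtain
\begin{equation}\label{A}
-\cE_{\gamma'}(-z)\le A(\phi+z)-A(\phi)-\la z,\rho^0\ra\le\cE_\gamma(z).
\end{equation}

Let $w=g(\rho^0)-\phi$ and $D=G^*(\phi)+G(\rho^0)-\la\phi,\rho^0\ra$. By (A3), $D\ge\cE_\beta(-w)$. Theorem \ref{disc}, the upper bound in \eqref{A}, and (A3) give
\[
\tilde U^K(\rho)\le A(\phi)+\max_\mu\big\{G(\mu)-\la\phi,\mu\ra-\gamma\KL(\mu|\rho^0)\big\}\le\mathcal J(\phi)+D+\cE_{\gamma-\beta}(w).
\]
The lower bound in \eqref{A} and the convexity of $G^*$ give
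\[
\mathcal J(\phi+\lambda w)\ge\mathcal J(\phi)+\lambda D-\cE_{\gamma'}(-\lambda w).
\]

Since $\phi$ is a convex combination of values of $g$, we have $\osc w\le2\Omega$. For $|s|\le1$, the second derivative of $s\mapsto\cE_\eta(sw)$ is $\eta^{-1}$ times the variance of $w$ under a tilted measure. The density of that measure with respect to $\rho^0$ lies in $[e^{-2\Omega/\eta},e^{2\Omega/\eta}]$. So $\cE_\eta(sw)$ is comparable to $s^2\operatorname{Var}_{\rho^0}w$, with constants depending only on $\eta$ and $\Omega$. Hence, for some $C\ge1$,
\[
\tilde U^K(\rho)-\mathcal J(\phi)\le CD,\qquad\mathcal J(\phi+\lambda w)-\mathcal J(\phi)\ge(\lambda-C\lambda^2)D.
\]
Take $\lambda=1/(2C)$ and $q=1-1/(4C^2)$. The initial error is at most $2\Omega$ by \eqref{cert}.
\end{proof}

\section{Counterexamples}\label{sec5}
In this section, we prove Theorem \ref{main}(ii) and then examine the Hamiltonians of \cite{CLOY}. We perturb the adjoint state near two points. Near the first, a perturbation of either sign raises the Hopf functional at early times. Near the second, it lowers the functional at late times. The bound \eqref{two} keeps the gain and avoids the loss, which a single adjoint trajectory cannot do.

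Assume that \eqref{cond} fails, and take $F=0$. We may suppose $\gamma<\infty$. Indeed, if (a) fails for $\gamma=\infty$, it also fails for large finite $\gamma$.

Failure of convexity is an open condition. So there are $x_1\ne x_2$, $k_1>\nu/\gamma$ and $k_2>0$ such that $H(x_1,\cdot)+k_1|\cdot|^2$ is not convex and $H(x_2,\cdot)-k_2|\cdot|^2$ is not concave. On suitable segments, the first function minus its chord has an interior maximum, and the second minus its chord has an interior minimum. We thus find momenta $p_j$, unit vectors $e_j$, numbers $a_j$ and $r_0>0$ such that the Lipschitz functions
\[
h_j(r)=H(x_j,p_j+re_j)-H(x_j,p_j)-a_jr,\qquad|r|\le r_0,
\]
satisfy
\begin{equation}\label{touch}
h_1(r)\le-k_1r^2,\qquad h_2(r)\ge k_2r^2.
\end{equation}

Fix a smooth $\phi$ equal to $p_j\cdot(x-x_j)$ near $x_j$. Fix smooth cutoffs $0\le\zeta_j\le1$, supported in small disjoint balls, with $\zeta_j=1$ near $x_j$. For Lipschitz profiles $\psi_j\colon\R\to[-M,M]$ and $|\xi|\le1$, define
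\[
\psi^\eps(x)=\sum_{j=1}^2\zeta_j(x)\,\psi_j\Big(\frac{e_j\cdot(x-x_j)}\eps\Big),\qquad\phi_\xi=\phi+\eps\xi\psi^\eps,\qquad c(\xi)=\ell\xi+\frac{\eps^2M^2\xi^2}{2\gamma}.
\]
Our data are
\begin{equation}\label{data}
G(\mu)=\max_{|\xi|\le1}\{\la\phi_\xi,\mu\ra-c(\xi)\},\qquad\rho=(1-\omega)\delta_{x_1}+\omega\delta_{x_2}.
\end{equation}
The profiles, $\ell\in\R$ and $\omega\in(0,1)$ are chosen below. Put $\bar H=(1-\omega)H(x_1,p_1)+\omega H(x_2,p_2)$.

\begin{Lemma}\label{test}
The cost \eqref{data} satisfies (A2)--(A3). Moreover, for $0<\sigma<t$,
\begin{align}
V(t,\rho)&=\max_{|\xi|\le1}\big\{\la S_t\phi_\xi,\rho\ra-c(\xi)\big\},\label{V}\\
U(t,\rho)&\ge\max_{|\xi|\le1}\Big\{\Big\la S_{t-\sigma}\Big(\frac{S_\sigma\phi_\xi+S_\sigma\phi_{-\xi}}2\Big),\rho\Big\ra-\frac{\eps^2M^2\xi^2}{2\gamma}\Big\}.\label{U}
\end{align}
\end{Lemma}

\begin{proof}
We have $G(\mu)=\la\phi,\mu\ra+\chi(\la\psi^\eps,\mu\ra)$, where $\chi\in C^{1,1}$, $|\chi'|\le\eps$ and $0\le\chi''\le\gamma/M^2$. This gives (A2). By Pinsker's inequality,
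\[
B_G(\mu|\mu')\le\frac\gamma2\|\mu-\mu'\|_1^2\le\gamma\KL(\mu|\mu').
\]
Sion's theorem gives $G^*(\varphi)=\min_\xi\{\max_X(\varphi-\phi_\xi)+c(\xi)\}$. So each $\varphi$ satisfies $\varphi-G^*(\varphi)\le\phi_\xi-c(\xi)$ for some $\xi$, and $G^*(\phi_\xi)\le c(\xi)$. As $S_t$ is monotone and commutes with constants, \eqref{V} follows. Inequality \eqref{U} follows from \eqref{two}.
\end{proof}

\begin{Lemma}
Theorem \ref{main}(ii) holds when $\nu>0$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the profiles.} Let $\psi_1(z)=\tanh(n\cos(r_0z/n))$. This function is even and periodic, has mean zero, and satisfies $|\psi_1'|\le r_0$. Its mean square $\overline{\psi_1^2}$ tends to $1$ as $n\to\infty$. Since $k_1>\nu/\gamma$, we can fix $n$ large and $\omega$ small so that
\begin{equation}\label{eta}
2\eta:=(1-\omega)\frac{k_1}{2\nu}\,\overline{\psi_1^2}-\frac1{2\gamma}>0.
\end{equation}
Let $\tau>0$ and $T\ge\max(2\tau,r_0^{-2})$. Set
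\[
\psi_2(z)=\cos(z/\sqrt T),\qquad M=1,\qquad t=\eps^2T,\qquad\sigma=\eps^2\tau.
\]
Write $E_r=e^{\nu r\Delta}$ on $X$ and $\Pi_s=e^{\nu s\partial_z^2}$ on $\R$. Choose $\ell=\eps\la E_t\psi^\eps,\rho\ra$.

\emph{Step 2: expansion as $\eps\to0$, with $\tau$ and $T$ fixed.} The functions $\phi_\xi$ are Lipschitz uniformly in $\xi$ and $\eps\le1$. For uniformly Lipschitz $\varphi$, Duhamel's formula and the bound $\|\nabla E_rv\|_\infty\le Cr^{-1/2}\|v\|_\infty$ give $\nabla S_r\varphi=\nabla E_r\varphi+O(\sqrt r)$. Inserting this into Duhamel's formula, we get
\begin{equation}\label{duh}
S_r\varphi=E_r\varphi-\int_0^rE_{r-r'}\big[H(\cdot,\nabla E_{r'}\varphi)\big]dr'+O(r^{3/2}).
\end{equation}
In a fixed neighborhood of $x_j$, and for $0\le s\le T$,
\[
\nabla E_{\eps^2s}\phi_\xi(x)=p_j+\xi\,(\Pi_s\psi_j')\Big(\frac{e_j\cdot(x-x_j)}\eps\Big)e_j+O(\eps).
\]
The heat kernel concentrates at distance $O(\eps)$. Also $\Pi_s\psi_j'$ is odd, so the linear term $a_jr$ averages to zero. Hence
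\[
E_{\eps^2(T-s)}\big[H(\cdot,\nabla E_{\eps^2s}\phi_\xi)\big](x_j)=H(x_j,p_j)-q_j(s,\xi)+O(\eps),
\]
where
\[
q_j(s,\xi)=-\Pi_{T-s}\big[h_j(\xi\,\Pi_s\psi_j')\big](0).
\]
By oddness again, $q_j$ is even in $\xi$, and clearly $q_j(s,0)=0$. Define
\[
I_r(\xi)=\int_0^r\big[(1-\omega)q_1+\omega q_2\big](s,\xi)\,ds-\frac{\xi^2}{2\gamma},\qquad A_\eps=\la E_t\phi,\rho\ra-t\bar H.
\]
From \eqref{V}, \eqref{duh} and the choice of $\ell$,
\[
V(t,\rho)=A_\eps+\eps^2\max_{|\xi|\le1}I_T(\xi)+O(\eps^3).
\]
The average in \eqref{U} has gradient $\nabla E_\sigma\phi+O(\eps)$. After time $\sigma$, it therefore produces the integrand corresponding to $\xi=0$, up to $O(\eps)$. Applying \eqref{duh} on $[0,\sigma]$ and on $[\sigma,t]$ gives
\[
U(t,\rho)\ge A_\eps+\eps^2\max_{|\xi|\le1}I_\tau(\xi)+O(\eps^3).
\]
It remains to choose $\tau$ and $T$ so that $\max I_\tau>\max I_T$.

\emph{Step 3: choice of $\tau$ and $T$.} The positive constants $C_1,c_1,c_2$ below are independent of $\tau$ and $T$. The function $\Pi_s\psi_1'$ decays exponentially in $s$, and
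\[
\Pi_s\psi_2'=-T^{-1/2}e^{-\nu s/T}\sin(z/\sqrt T).
\]
Together with \eqref{touch}, this yields
\begin{gather*}
q_1\ge0,\qquad\int_r^Tq_1\,ds\le C_1|\xi|e^{-c_1r},\qquad-C_1T^{-1/2}\le q_2\le0,\\
\omega\int_\tau^Tq_2\,ds\le-\frac{\omega k_2\xi^2}2\int_{1/2}^1e^{-2\nu u}\big(1-e^{-4\nu(1-u)}\big)du=:-c_2\xi^2.
\end{gather*}
In particular,
\begin{equation}\label{I}
I_\tau(\xi)\le C_1|\xi|,\qquad I_T(\xi)\le I_\tau(\xi)-c_2\xi^2+C_1e^{-c_1\tau}.
\end{equation}
As $T\to\infty$, the operator $\Pi_{T-s}$ sends a periodic function to its mean. By \eqref{touch} and the energy identity for the heat equation,
\[
\liminf_{T\to\infty}\int_0^\tau q_1(s,1)\,ds\ge k_1\int_0^\tau\overline{(\Pi_s\psi_1')^2}\,ds=\frac{k_1}{2\nu}\Big(\overline{\psi_1^2}-\overline{(\Pi_\tau\psi_1)^2}\Big).
\]
By \eqref{eta}, for each large $\tau$ we can thus choose $T$ with $I_\tau(1)\ge\eta$. Now use \eqref{I}, separately for $|\xi|\le\eta/(2C_1)$ and for $|\xi|>\eta/(2C_1)$:
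\[
\max I_T\le\max I_\tau-\min\Big\{\frac\eta2,\frac{c_2\eta^2}{4C_1^2}\Big\}+C_1e^{-c_1\tau}.
\]
For large $\tau$, the right side is less than $\max I_\tau$. Since $t=\eps^2T$, we get $U-V\ge ct$ for all small $t$.
\end{proof}

\begin{Lemma}
Theorem \ref{main}(ii) holds when $\nu=0$.
\end{Lemma}

\begin{proof}
Take $t=\eps T$ and $\sigma=\eps\tau$, with $0<\tau<T$. Let $\psi_1(z)=r_0\cos z$. Let $\psi_2(z)=r_0z$ on $[-c_*T,c_*T]$, extended by constants, and let $M=\max_j\|\psi_j\|_\infty$. Here $c_*$ bounds the speed of propagation for the solutions in \eqref{V}--\eqref{U}. It can be fixed in advance, because $\operatorname{Lip}\phi_\xi\le\operatorname{Lip}\phi+r_0+1$ and $t\le1$ for small $\eps$.

Write $x=x_j+\eps y$. On the cone $|y|\le c_*(T-s)$, freezing $x$ at $x_j$ changes $H$ by $O(\eps)$. Comparison in this cone gives
\[
S_{\eps s}\phi_\xi(x_j+\eps y)=\eps\big[p_j\cdot y-sH(x_j,p_j)+v_j(s,e_j\cdot y-a_js)\big]+O(\eps^2).
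\]
Here $v_2(s,z)=\xi r_0z-sh_2(\xi r_0)$, and $v_1$ solves $\partial_sv_1+h_1(\partial_zv_1)=0$ with $v_1(0,\cdot)=\xi\psi_1$. Since $|\partial_zv_1|\le r_0$, inequality \eqref{touch} makes $v_1$ a supersolution of $\partial_sv=k_1(\partial_zv)^2$. The Hopf-Lax formula and the maximum principle give
\[
r_0|\xi|-\frac{\pi^2}{4k_1s}\le v_1(s,\cdot)\le r_0|\xi|.
\]

Choose $\ell=-\eps\omega r_0a_2T$. By \eqref{V} and \eqref{touch},
\[
V(t,\rho)+t\bar H\le\eps\max_\xi\big\{r_0|\xi|-\omega k_2Tr_0^2\xi^2\big\}+O(\eps^2)\le\frac{\eps}{4\omega k_2T}+O(\eps^2).
\]
In \eqref{U}, take $\xi=1$. On the section $s=\tau$ of the $j$th cone, the average is at least
\[
\eps\big[p_j\cdot y-\tau H(x_j,p_j)+d_j\big]+O(\eps^2),
\]
where $d_1=r_0-\pi^2/(4k_1\tau)$ and $d_2=-\frac\tau2\big(h_2(r_0)+h_2(-r_0)\big)$. Comparing with affine solutions of the frozen equations, we obtain
\[
U(t,\rho)+t\bar H\ge\eps\big[(1-\omega)d_1+\omega d_2\big]+O(\eps^2).
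\]
Choose $\tau$ large, and then $\omega$ small, so that the bracket exceeds $r_0/2$. Finally choose $T>\tau$ with $1/(4\omega k_2T)<r_0/4$. Then $U-V\ge r_0\eps/8=r_0t/(8T)$ for small $\eps$.
\end{proof}

These lemmas complete the proof of Theorem \ref{main}.

\begin{example}
The Hamiltonians $\frac12(p_1^2+p_2^2)$ and $|p_1|+|p_2|$ of \cite{CLOY} satisfy (a) for all $\nu$ and $\gamma$. Their nonconvex Hamiltonian $\frac12(p_1^2-p_2^2)$ satisfies \eqref{cond} exactly when $\gamma\le2\nu$. For it, take $\nu>0$, $F=0$, and the quadratic cost of Section \ref{sec2} with $\|k\|_\infty\le2\nu$. Then \eqref{hopf} holds at all times. The Hamiltonian $|p_1|-|p_2|$ violates \eqref{cond} for every $\nu$ and $\gamma$, so no amount of noise removes all counterexamples.
\end{example}

\begin{example}
The failure persists on fine grids. Let $H=\sum_vH_v$ satisfy (B1) and violate \eqref{cond} for $(\nu_0,\gamma)$. Fix one of the counterexamples above, and move its atoms to the nearest nodes. Consider grids satisfying (B2), with $\Delta x\to0$ and $\nu\to\nu_0$.

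The proof of \eqref{V} gives $\max\tilde J=\max_\xi\{\la\sT^K\phi_\xi,\rho\ra-c(\xi)\}$. By \eqref{rec}, a bound $\tilde U^{n-1}\ge\la\Phi,\cdot\ra-c$ implies $\tilde U^n\ge\la\sT\Phi,\cdot\ra-c$. So \eqref{U} also holds with powers of $\sT$ in place of $S$. The scheme is monotone, nonexpansive and consistent, so these powers converge uniformly to $S$ \cite{BS}. Hence $\tilde U^K(\rho)>\max\tilde J$ on all sufficiently fine grids.

If $\nu_0>0$ and $\Delta t=o(\Delta x^2)$, then $\nu_h\to\nu_0$. The constant $2$ in (B3) therefore cannot be increased.
\end{example}

\section{Discussions}
Under (A1)--(A3), condition \eqref{cond} characterizes the Hamiltonians for which the Hopf formula is exact on the whole class of costs. Without noise, only convex and concave Hamiltonians qualify. With noise, a Hamiltonian that is not concave qualifies exactly when $D_p^2H\ge-(2\nu/\gamma)I$ in the sense of distributions. Outside this range, the formula remains a lower bound.

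The criterion does not decide individual costs beyond the threshold. In particular, we do not claim that the formula fails for the specific data computed in \cite{CLOY}. Our counterexamples have $F=0$, so they do not show that the term $\alpha t$ in (A3) is optimal for long horizons. Local couplings in the continuum, common noise and non-potential games are not treated here.

\end{document}
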